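# A Sharp Virtue of Complexity in Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didisheim, Ke, Kelly, and Malamud show that a ridge stochastic discount factor improves with the number of factors if one derivative of its limiting performance is sufficiently large relative to another. We remove this hypothesis. Let the factors enter in random order, let the penalty be tuned, and let the factor covariance have condition number at most $\kappa\ge2$. Then every larger model attains at least $4(\kappa-1)/\kappa^2$ times the Sharpe ratio of every smaller model. This constant is the best possible for each $\kappa$, so the Sharpe ratio is guaranteed to be monotone exactly up to condition number two. We also prove monotonicity at every condition number for incoherent factors, with a finite-sample version that needs no model of returns.

## 1 Introduction

A factor model prices assets with a stochastic discount factor (SDF)

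$$M_{t+1}=1-\lambda'F_{t+1},$$

where $F_{t+1}$ collects the excess returns of $P$ factors. An econometrician with $T$ observations includes a fraction $q$ of the factors and estimates $\lambda$ by ridge regression. We ask when out-of-sample performance improves with $q$.

Didisheim, Ke, Kelly, and Malamud (2023), henceforth DKKM, compute the limiting Sharpe ratio and pricing error in their Theorem 7. Their Theorem 8, the virtue of complexity, states that both improve with $q$ if the gain from diversification is sufficiently large relative to the loss from implicit shrinkage. It does not identify the economies in which this happens.

### 1.1 A Sharp Bound

Our main result replaces that hypothesis with a single number, the condition number $\kappa$ of the factor covariance. If $\kappa\le2$, the tuned Sharpe ratio and the tuned pricing error improve monotonically at all levels of complexity. If $\kappa>2$, adding factors can reduce the tuned Sharpe ratio, and the worst possible ratio of new to old is exactly $4(\kappa-1)/\kappa^2$. We do not restrict the eigenvectors of the covariance or their alignment with the risk premia.

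### 1.2 Incoherent Factors

In the worst economies, shrinkage affects some factors much more than others. Our second result shows that monotonicity returns, at any condition number, when the ridge leverage matrix has a nearly constant diagonal and small off-diagonal entries. It follows from a finite-sample bound that holds for an arbitrary training sample.

### 1.3 Literature

Theorem and equation numbers for DKKM refer to the 2023 version, which was later revised as Didisheim et al. (2024). Kelly, Malamud, and Zhou (2024) prove a virtue of complexity for optimally tuned market timing. They assume isotropic coefficients and asymptotically negligible correlation between included and omitted signals. Dörsek (2026) obtains monotonicity in a regime where estimation error vanishes.

In regression, Nakkiran et al. (2020) prove that tuned ridge improves with model size for random projections of isotropic covariates. Simon et al. (2023) and Ruben et al. (2024) prove this for the risk formula of Gaussian random features with any spectrum. We borrow their idea of raising the penalty along with the number of features. LeJeune et al. (2022) and Patil and LeJeune (2023) analyze sketches that are asymptotically free of the data. Patil and Du (2023) prove monotonicity in the sample size.

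Gaussian features and free sketches mix the original variables. Selecting a subset of factors does not, and the selection need not be free of the covariance. To our knowledge, neither the threshold of two nor the worst-case ratio was known for this problem.

Section 2 describes the environment. Sections 3 and 4 state the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Environment

### 2.1 Factors and Their Order

In the DKKM economy the factors are managed portfolios whose signals have covariance $\Psi$. Under the normalizations of their appendix, $E[F]=\mu=\Psi\lambda_F$. By their Lemma 7, the covariance of $F$ equals $\Psi$ up to one term of vanishing operator norm and one of bounded trace norm.

As in their Appendix C, we take $\lambda_F\sim N(0,\Sigma_\lambda/P)$ for an arbitrary bounded sequence $\Sigma_\lambda$. Since $E|\lambda_F'Q\lambda_F|\le\|\Sigma_\lambda\|\|Q\|_1/P$ for any fixed matrix $Q$, neither remainder affects the limits below. We therefore call $\Psi$ the factor covariance.

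DKKM take the order of the factors to be irrelevant. We make it uniformly random. Let $U_1,\dots,U_P$ be i.i.d. uniform on $[0,1]$ and independent of everything else. Model $q$ uses the factors in $J_q=\{j:U_j\le q\}$.

For $J=J_q$ and $Z>0$, put

$$G=(\Psi_J+ZI)^{-1},\qquad L=\Psi_JG,\qquad w=G\mu_J,$$

where $\Psi_J$ is the principal submatrix. Define

$$A=\mu_J'w,\qquad B=w'\Psi_Jw,\qquad d=\frac{\operatorname{tr}L}{T},\qquad \gamma=\frac{\operatorname{tr}L^2}{T}.\tag{1}$$

**Assumption 1.** *We have $P/T\to c\in(0,\infty)$, and the eigenvalues of $\Psi$ lie in $[1,\kappa]$ for some $\kappa\ge2$. For each $q\in(0,1]$ and $Z>0$, the quantities in (1) converge in $L^1$ to nonrandom limits, denoted by the same letters, with $A>0$.*

The lower endpoint $1$ fixes the units of returns. The case $\kappa=2$ includes all smaller condition numbers.

### 2.2 The Ridge SDF

Model $q$ with penalty $z>0$ uses the weights

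$$\hat\lambda=(zI+\hat E[F_JF_J'])^{-1}\hat E[F_J].$$

Theorem 7 of DKKM expresses its limiting performance through an effective shrinkage $Z^*$. It gives a Sharpe ratio $SR$ and a pricing error $\mathcal D$. The latter is the Hansen–Jagannathan distance up to a constant that does not depend on the model. We take these formulas as given. Like their Theorem 8, our Theorems 1–3 are statements about them.

**Lemma 1.** *The effective shrinkage $Z=Z^*$ solves $z=Z(1-d(q,Z))$, and*

$$SR(q,Z)^2=\frac{A^2(1-\gamma)}{B+\gamma},\qquad \mathcal D(q,Z)=\frac{1+B}{(1+A)^2(1-\gamma)}.\tag{2}$$

The function $d$ is strictly decreasing in $Z$. Positive penalties thus correspond to $d<1$, and $d=1$ is the ridgeless limit when $cq>1$. We call $Z>0$ *admissible* if $d(q,Z)\le1$. In that case $\gamma\le\kappa/(\kappa+Z)<1$.

Let $SR^*(q)$ be the supremum of $SR$, and $\mathcal D^*(q)$ the infimum of $\mathcal D$, over admissible $Z$. Equivalently, they are taken over $z>0$. Some tuning is necessary: at a small fixed penalty, performance collapses near $cq=1$ even for $\Psi=I$ (DKKM, Figure 1).

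## 3 The Virtue of Complexity and Its Limits

### 3.1 Sharpe Ratio

**Theorem 1 (Sharp Virtue of Complexity).** *Let*

$$\theta=\theta(\kappa)=\frac{4(\kappa-1)}{\kappa^2}.$$

*i. Under Assumption 1, for all $0<q_0<q_1\le1$,*

$$SR^*(q_1)\ \ge\ \theta\,SR^*(q_0).$$

*In particular, $SR^*$ is nondecreasing if $\kappa=2$.*

*ii. For every $\kappa>2$, $c\ge2$, and $\theta'>\theta$, some economy satisfying Assumption 1 has $SR^*(q_1)<\theta'SR^*(q_0)$, where $cq_0=1/2$ and $cq_1=2(1-1/\kappa)^2$.*

The guarantee is $8/9$ at $\kappa=3$, $3/4$ at $\kappa=4$, and $9/25$ at $\kappa=10$. For large $\kappa$, a model with about $2T$ factors can lose almost the whole Sharpe ratio of a model with $T/2$ factors, whatever penalty it uses.

The proof of part (i) supplies a penalty rule that needs no knowledge of the risk premia. Given an admissible $Z_0$ at $q_0$, put $\rho=q_1/q_0$ and

$$Z_1=t(\kappa+Z_0)-\kappa,\qquad t=\begin{cases}\rho,&Z_0\ge1,\\ \max\{\sqrt\rho,\ \rho\,d(q_0,Z_0)\},&Z_0<1.\end{cases}\tag{3}$$

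Then $Z_1$ is admissible at $q_1$ and $SR(q_1,Z_1)\ge\theta\,SR(q_0,Z_0)$.

Uncorrelated factors explain the threshold. At fixed $Z$, the quantities $A$, $B$, and $\gamma$ are then proportional to $q$. Hence $SR^2$ is proportional to $q(1-\gamma)$, and new factors help only while $\gamma<1/2$. The investor can reduce $\gamma$ by shrinking more, but shrinkage falls most heavily on low-variance factors. If these factors carry the premia and the others have more than twice their variance, the remedy can cost more than it saves. Part (i) shows that no correlation structure is worse than this example.

### 3.2 Pricing Errors

If the SDF portfolio is optimally rescaled, as in equation (56) of DKKM, then $\mathcal D$ becomes $1/(1+SR^2)$. By Theorem 1, condition number two is also the exact threshold for monotonicity of this error. The next result covers the SDF without rescaling.

**Theorem 2.** *Under Assumption 1 with $\kappa=2$, the function $\mathcal D^*$ is nonincreasing on $(0,1]$. This conclusion can fail for $\kappa=100$.*

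We do not determine the exact threshold for the unscaled error.

## 4 Incoherent Factors

For a positive semidefinite $P\times P$ matrix $H$ and $\bar Z>0$, let $\Lambda=H(H+\bar ZI)^{-1}$ and $\ell=\operatorname{tr}\Lambda/P$. Define

$$\Phi(H,\bar Z)=\sum_i(\Lambda_{ii}-\ell)^2+\sum_{i\ne j}\Lambda_{ij}^4.$$

This quantity is always $O(P)$. Any smaller order is enough for monotonicity.

**Theorem 3.** *Suppose that Assumption 1 holds, with any $\kappa$, and that $\Phi(\Psi,\bar Z)/P\to0$ locally uniformly in $\bar Z>0$. Then $SR^*$ is nondecreasing and $\mathcal D^*$ is nonincreasing.*

The hypothesis involves no random rotation. For example, let $\Psi$ be a linear combination of $I$ and a symmetric conference matrix. Then $\Lambda$ is another such combination, and $\Phi=O(1)$ at every condition number.

Theorem 3 agrees with what the formulas for free sketches suggest. It rests on the following finite-sample result, which uses the orthogonal-sketch penalty calibration of LeJeune et al. (2022). Vectors indexed by a subset are padded with zeros.

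**Proposition 4.** *Fix $H\succeq0$, $v\in\mathbb R^P$, $\bar Z>0$, and $q_0\in(\ell,1]$. For $q\in[q_0,1]$ set*

$$\zeta(q)=\bar Z\,\frac{q-\ell}{1-\ell},\qquad w_q=(H_{J_q}+\zeta(q)I)^{-1}v_{J_q}.$$

*There are random vectors $m_q$ such that $E[m_q\mid m_{\tilde q}]=m_{\tilde q}$ for $q\le\tilde q$, and*

$$E\|w_q-m_q\|^2\ \le\ \epsilon^2:=C\Big(\Phi(H,\bar Z)\sum_jw_{1,j}^4\Big)^{1/2}.$$

*The constant $C$ depends only on $K=(\bar Z+\max_jH_{jj})/\zeta(q_0)$, and it stays bounded when $K$ does.*

To apply this to data, condition on the training sample and take $H=\hat E[FF']$ and $v=\hat E[F]$. Then $w_q$ is the ridge SDF estimator itself. Let $F$ be any square-integrable future return that is independent of the order. Jensen's and Minkowski's inequalities give, for $q_0\le q\le\tilde q$,

$$\big(E(1-w_{\tilde q}'F)^2\big)^{1/2}\le\big(E(1-w_q'F)^2\big)^{1/2}+2\epsilon\,\|E[FF']\|^{1/2}.$$

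Pricing errors are therefore monotone up to an error controlled by an in-sample statistic. Neither serial independence nor stationarity is needed.

## 5 Conclusion

With randomly ordered factors and a tuned penalty, complexity is a virtue whenever the factor covariance has condition number at most two or is incoherent. Outside these cases it can be harmful, and $4(\kappa-1)/\kappa^2$ is the exact fraction of the Sharpe ratio that is guaranteed to survive.

## References

Dereziński, M. and M. K. Warmuth, "Reverse iterative volume sampling for linear regression," *Journal of Machine Learning Research*, 2018, 19 (23), 1–39.

Didisheim, A., S. Ke, B. T. Kelly, and S. Malamud, "Complexity in factor pricing models," NBER Working Paper 31689, 2023.

Didisheim, A., S. Ke, B. T. Kelly, and S. Malamud, "APT or 'AIPT'? The surprising dominance of large factor models," NBER Working Paper 33012, 2024.

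Dörsek, P., "A Hilbert space perspective on the virtue of complexity in return prediction," arXiv:2612.47386, 2026.

Kelly, B., S. Malamud, and K. Zhou, "The virtue of complexity in return prediction," *Journal of Finance*, 2024, 79 (1), 459–503.

LeJeune, D., P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani, "Asymptotics of the sketched pseudoinverse," arXiv:2211.03751, 2022.

Nakkiran, P., P. Venkat, S. Kakade, and T. Ma, "Optimal regularization can mitigate double descent," arXiv:2003.01897, 2020.

Patil, P. and J.-H. Du, "Generalized equivalences between subsampling and ridge regularization," arXiv:2305.18496, 2023.

Patil, P. and D. LeJeune, "Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning," arXiv:2310.04357, 2023.

Ruben, B. S., W. L. Tong, H. T. Chaudhry, and C. Pehlevan, "No free lunch from random feature ensembles: Scaling laws and near-optimality conditions," arXiv:2412.05418, 2024.

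Simon, J. B., D. Karkada, N. Ghosh, and M. Belkin, "More is better in modern machine learning: When infinite overparameterization is optimal and overfitting is obligatory," arXiv:2311.14646, 2023.

von Soosten, P. and S. Warzel, "Random characteristics for Wigner matrices," *Electronic Communications in Probability*, 2019, 24.

## A Proof of Lemma 1

Equations (32), (34), and (35) of DKKM, applied to model $q$, give $z=Z(1-d)$. Since $\partial_Z(Zd)=\gamma$, their complexity risk is $dZ/dz-1=\gamma/(1-\gamma)$.

The Sherman–Morrison formula for $\Psi_J+\mu_J\mu_J'$ turns their population moments into

$$\mathcal E=\frac A{1+A},\qquad \mathcal V=\frac{B+A^2}{(1+A)^2},\qquad \mathcal R=\frac{1+B}{(1+A)^2}.$$

Their Theorem 7 states that the SDF portfolio has limiting mean $\mathcal E$ and second moment $\mathcal V+\frac\gamma{1-\gamma}\mathcal R$, and that $\mathcal D=\mathcal R/(1-\gamma)$. The variance is therefore $(B+\gamma)/((1-\gamma)(1+A)^2)$, and (2) follows. □

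## B The Effect of Adding Factors

In this appendix $P$ is fixed and large. The letters $A,B,d,\gamma$ denote the expectations of (1) over the order and $\lambda_F$. These are smooth in $(q,Z)$, and Lipschitz in $Z$ uniformly in $P$. Put

$$\alpha=1+Z,\qquad\beta=\kappa+Z,\qquad W=E\|w\|^2,\qquad\nabla_h=q\,\partial_q+h\,\partial_Z.$$

Thus $\nabla_\alpha$ differentiates along the curves $\alpha\propto q$, and $\nabla_\beta$ along the curves $\beta\propto q$.

We identify $L$ with the function $x/(x+Z)$ of an eigenvalue $x$. For $j\in J$ define

$$\langle f\rangle_j=\frac{(Gf(\Psi_J))_{jj}}{G_{jj}},\qquad \delta_j=\frac1{G_{jj}}=\langle x+Z\rangle_j=\alpha+p_j(\kappa-1).$$

By the spectral theorem, $\langle\cdot\rangle_j$ is an average over $[1,\kappa]$, so $p_j\in[0,1]$. Because $L$ is increasing and concave,

$$\langle L\rangle_j\ge\frac{1-p_j}\alpha+\frac{p_j\kappa}\beta\ge\frac1\alpha,\qquad\langle L^2\rangle_j\le\frac\kappa\beta\langle L\rangle_j.\tag{4}$$

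**Lemma 2.** *With sums over $j\in J_q$,*

$$\begin{aligned}
\nabla_hA&=E\sum(\delta_j-h)w_j^2,\\
\nabla_hB&=E\sum\big(2(\delta_j-h)w_j(Lw)_j-\delta_j\langle L\rangle_jw_j^2\big),\\
T\,\nabla_hd&=E\sum(1-h/\delta_j)\langle L\rangle_j,\\
T\,\nabla_h\gamma&=E\sum\big(2(1-h/\delta_j)\langle L^2\rangle_j-\langle L\rangle_j^2\big).
\end{aligned}$$

*Proof.* The Margulis–Russo formula states that

$$q\,\partial_qEf(J_q)=E\sum_{j\in J_q}\big(f(J_q)-f(J_q\setminus j)\big).$$

By block inversion, deleting $j$ has the effect

$$G\mapsto G-\delta_jGe_je_j'G,\qquad w\mapsto w-\delta_jw_jGe_j.\tag{5}$$

This lowers $\mu'w$ by $\delta_jw_j^2$. It lowers $w'\Psi w$ by $2\delta_jw_j(Lw)_j-\delta_j\langle L\rangle_jw_j^2$.

Since $L=I-ZG$, the matrix $L^+=L+Z\delta_jGe_je_j'G$ is the direct sum of the new $L$ and the scalar $1$. Moreover,

$$\operatorname{tr}L^+=\operatorname{tr}L+1-\langle L\rangle_j,\qquad \operatorname{tr}(L^+)^2=\operatorname{tr}L^2+2\langle L-L^2\rangle_j+(1-\langle L\rangle_j)^2.$$

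Hence $\operatorname{tr}L$ falls by $\langle L\rangle_j$, and $\operatorname{tr}L^2$ falls by $2\langle L^2\rangle_j-\langle L\rangle_j^2$.

The $Z$-derivatives of the same four quantities are $-\|w\|^2$, $-2w'Lw$, $-\sum\langle L\rangle_j/\delta_j$, and $-2\sum\langle L^2\rangle_j/\delta_j$. Adding the two contributions proves the lemma. □

**Lemma 3.**

*i. $-\nabla_\beta\log\gamma\ge1/\kappa+(\kappa-1)/\beta$.*

*ii. $B/A^2$ is nondecreasing in $Z$.*

*iii. If $\kappa\le4$ and $h\in\{\alpha,\beta\}$, then*

$$A^2\,\nabla_h(B/A^2)=\nabla_hB-2\frac BA\nabla_hA\le-\frac{4-\kappa}3\,W.$$

*Proof.* (i) By (4), the ratio $Q_j=\langle L\rangle_j^2/\langle L^2\rangle_j$ lies between $p_j+(1-p_j)/\kappa$ and $1$. The $j$th term of $-T\nabla_\beta\gamma$ equals $(\beta/\delta_j)\langle L^2\rangle_j$ times

$$Q_j+(2-Q_j)\Big(1-\frac{\delta_j}\beta\Big)\ge p_j+(1-p_j)\Big(\frac1\kappa+\frac{\kappa-1}\beta\Big)\ge\frac1\kappa+\frac{\kappa-1}\beta.$$

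It remains to note that $(\beta/\delta_j)\langle L^2\rangle_j\ge\langle(x+Z)L^2\rangle_j/\delta_j=(L^2)_{jj}$.

(ii) Let $[f]=E[w'f(\Psi_J)w]/W$, which is another average over $[1,\kappa]$. Then $B=W[x]$ and $A=W([x]+Z)$, so $\bar L:=B/A=L([x])$. Jensen's inequality gives $g:=\bar L-[L]\ge0$, and

$$A^2\,\partial_Z(B/A^2)=-2W[L]+2\bar LW=2Wg.\tag{6}$$

(iii) By (4) and Cauchy–Schwarz,

$$\delta_j\langle L\rangle_j\ge(1-p_j+p_j\sqrt\kappa)^2\ge1+(\kappa-1)p_j^2.$$

Lemma 2 and the inequality $2ab-a^2\le b^2$ now give

$$A^2\nabla_\alpha(B/A^2)=E\sum\Big(2(\kappa-1)p_jw_j\big((L-\bar L)w\big)_j-\delta_j\langle L\rangle_jw_j^2\Big)\le W\big((\kappa-1)[(L-\bar L)^2]-1\big).$$

By (6), replacing $\nabla_\alpha$ with $\nabla_\beta$ adds $2(\kappa-1)Wg\ge0$.

On $[1,4]$, the range of $L$ has length $\omega=3Z/((1+Z)(4+Z))\le1/3$. The variance of $L$ under $[\cdot]$ is therefore at most $1/36$. Also, $g$ is at most the largest gap between $L$ and its chord on $[1,4]$, which is

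$$Z\Big(\frac1{\sqrt{1+Z}}-\frac1{\sqrt{4+Z}}\Big)^2=\omega\,\frac{\sqrt{4+Z}-\sqrt{1+Z}}{\sqrt{4+Z}+\sqrt{1+Z}}\le\frac19.$$

Thus $[(L-\bar L)^2]+2g\le\frac1{36}+\frac1{81}+\frac29<\frac13$, which proves (iii). □

We now compare two models. Subscripts $0$ and $1$ denote values at $(q_0,Z_0)$ and $(q_1,Z_1)$.

**Lemma 4.** *Let $\rho=q_1/q_0$ and $\beta_1=t\beta_0$, where $1\le t\le\rho$. Put*

$$u=\frac{1-1/t}{\alpha_0},\qquad N=1+(\kappa-1)u.$$

*a. $A_1/A_0\ge\min\{1,\ \rho/(tN)\}$.*

*b. $d_1\le\rho d_0/t$. If $Z_0\le2$, then also $\gamma_1\le\rho\gamma_0/t^2$.*

*c. If $Z_0\ge1$ and $t=\rho$, then $\gamma_1\le(1-u)^2\gamma_0$.*

*d. $B_1/A_1^2\le\theta^{-2}B_0/A_0^2$.*

*Proof.* (a) Since $\nabla_\alpha A\ge0$, we have $A(q_1,Z)\ge A_0$ at $1+Z=\rho\alpha_0$. As functions of $Z$, $A$ is decreasing and $\alpha A$ is nondecreasing. Hence $A_1/A_0\ge\min\{1,\rho\alpha_0/\alpha_1\}$. Finally, $\alpha_1=tN\alpha_0$.

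(b) Let $f$ be concave on $[1,\kappa]$ and let $J\subset\tilde J$. Jensen's inequality along an eigenbasis of $\Psi_J$ gives $\operatorname{tr}f(\Psi_J)\ge\sum_{j\in J}f(\Psi_{\tilde J})_{jj}$. Given $J_{q_1}$, each of its elements belongs to $J_{q_0}$ with probability $1/\rho$. Therefore

$$E\operatorname{tr}f(\Psi_{J_{q_1}})\le\rho\,E\operatorname{tr}f(\Psi_{J_{q_0}}).$$

Apply this to $x/(x+Z_0)$ and to its square, which is concave for $x\ge Z_0/2$. Then use $x+Z_1\ge t(x+Z_0)$, which holds for $x\le\kappa$.

(c) If $1\le Z_0\le2$, part (b) gives $\gamma_1/\gamma_0\le1/\rho=1-\alpha_0u\le(1-u)^2$.

If $Z_0\ge2$, move along $q=rq_0$, $\beta=r\beta_0$, for $1\le r\le\rho$. On this curve $1-u=(Z_0+1/r)/\alpha_0$, so $r\,\partial_r\log(1-u)^2=-2/(1+rZ_0)$. By Lemma 3(i), it suffices to show that

$$\Big(Z_0+\frac1r\Big)\Big(\frac r\kappa+\frac{\kappa-1}{\kappa+Z_0}\Big)\ge2.$$

The left side increases with $Z_0$. At $Z_0=2$ the inequality reads $r/\kappa+1/(2r+1)\ge3/(\kappa+2)$. This holds because $2r+1\le3r$ and

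$$\frac r\kappa+\frac1{3r}\ge\frac2{\sqrt{3\kappa}}\ge\frac3{\sqrt{8\kappa}}\ge\frac3{\kappa+2}.$$

(d) If $\kappa\le4$, Lemma 3(iii) gives $B_1/A_1^2\le B_0/A_0^2$ for $t=\rho$. Lemma 3(ii) extends this to $t\le\rho$.

Now let $\kappa\ge4$. Define a measure $\nu_q$ on $[1,\kappa]$ by $\int f\,d\nu_q=E[\mu_J'f(\Psi_J)\mu_J]$. By Lemma 3(ii), $B/A^2$ lies between its limits at $Z=0$ and $Z=\infty$:

$$\frac1{\int x^{-1}d\nu_q}\le\frac B{A^2}\le\frac{\int x\,d\nu_q}{(\int d\nu_q)^2}=\frac{q^{-1}\sum_j\Psi_{jj}E\mu_j^2+\sum_{i\ne j}\Psi_{ij}E\mu_i\mu_j}{(E\|\mu\|^2)^2}.$$

The upper bound decreases with $q$. By the Kantorovich inequality, it is at most $(\kappa+1)^2/(4\kappa)$ times the lower bound. Finally,

$$\theta^2\,\frac{(\kappa+1)^2}{4\kappa}=\frac{4(\kappa^2-1)^2}{\kappa^5}\le\frac4\kappa\le1.\qquad\square$$

## C Proof of Theorem 1

### C.1 The Lower Bound

For fixed $t$, the inequalities of Lemma 4 pass to the limit by Assumption 1. We now work with the limits.

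Take an admissible $Z_0$, and choose $t$ and $Z_1$ by (3). Then $1\le t\le\rho$, and Lemma 4(b,c) gives $d_1\le1$ and $\gamma_1\le\gamma_0$. By (2),

$$\frac1{SR^2}=\frac{B}{A^2(1-\gamma)}+\frac{\gamma}{A^2(1-\gamma)}.$$

By Lemma 4(d), the first term grows by a factor of at most $\theta^{-2}$. Let $\Gamma$ be the factor by which the second term grows. We must show that $\Gamma\le\theta^{-2}$.

This is clear if $A_1\ge A_0$. By Lemma 4(a), we may therefore assume $A_0/A_1\le tN/\rho$. Maximizing a quadratic shows that

$$(1-y)\big(1+(\kappa-1)y\big)\le\frac1\theta\quad\text{for all real }y.\tag{7}$$

In particular $(1-u)N\le1/\theta$. Since $1/t=1-\alpha_0u\le1-u$, we also have $N/t\le1/\theta$.

*Case 1: $Z_0\ge1$.* Here $t=\rho$, and Lemma 4(c) gives $\Gamma\le(1-u)^2N^2\le\theta^{-2}$.

*Case 2: $Z_0<1$.* Lemma 4(b) gives

$$\Gamma\le\frac{N^2}\rho\cdot\frac{1-\gamma_0}{1-\rho\gamma_0/t^2}.$$

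If $t=\sqrt\rho$, the right side is $N^2/t^2\le\theta^{-2}$.

Otherwise $t=\rho d_0>\sqrt\rho$. The last fraction then decreases in $\gamma_0$, and $\gamma_0\ge d_0/\alpha_0$ because $L\ge1/\alpha_0$. Put $\eta=1/(\alpha_0t)$ and $\xi=d_0/\alpha_0$, so that $\eta<\xi<1$. Replacing $\gamma_0$ by $\xi$ yields

$$\Gamma\le(\alpha_0N)^2\,\xi(1-\xi)\,\frac\eta{1-\eta}.$$

If $\eta\ge1/2$, then $\xi(1-\xi)\le\eta(1-\eta)$, and again $\Gamma\le N^2/t^2$.

If $\eta<1/2$, we use $\xi(1-\xi)\le1/4$. It then suffices to prove

$$\alpha_0N=\alpha_0+(\kappa-1)(1-\alpha_0\eta)\le\frac2\theta\sqrt{\frac{1-\eta}\eta}.\tag{8}$$

For fixed $\eta$, the middle expression is affine in $\alpha_0\in[1,2]$, so we check the endpoints.

- At $\alpha_0=1$, it is at most $(\kappa+1)(1-\eta)\le4(1-\eta)/\theta$. Then (8) follows from $\sqrt{\eta(1-\eta)}\le1/2$.
- At $\alpha_0=2$, it is at most $2/(\theta(\frac12+\eta))$, by (7) with $y=\frac12-\eta$. Then (8) follows from $(\frac12+\eta)^2\ge2\eta\ge\eta/(1-\eta)$.

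Thus $SR(q_1,Z_1)\ge\theta\,SR(q_0,Z_0)$. Taking the supremum over $Z_0$ proves part (i).

### C.2 Sharpness

Let $\Psi$ be diagonal, with a fraction $\varepsilon$ of its entries equal to $1$ and the rest equal to $\kappa$. Let $\Sigma_\lambda$ be $b/\varepsilon$ times the projection on the first group. This is a DKKM economy: take i.i.d. Gaussian signals and errors, independent across assets, and constant latent factors equal to $\lambda_F$. By the law of large numbers, Assumption 1 holds with

$$A=\frac{qb}\alpha,\quad B=\frac{qb}{\alpha^2},\quad d=cq\Big(\frac\varepsilon\alpha+\frac{(1-\varepsilon)\kappa}\beta\Big),\quad\gamma=cq\Big(\frac\varepsilon{\alpha^2}+\frac{(1-\varepsilon)\kappa^2}{\beta^2}\Big).\tag{9}$$

Hence

$$SR^2=\frac{qb^2(1-\gamma)}{b+c\varepsilon+c(1-\varepsilon)(\kappa\alpha/\beta)^2}.$$

Put $y=cq$ and $a=1-1/\kappa$, and let $b,\varepsilon\to0$. Since $1\le\kappa\alpha/\beta\le\kappa$, the right side multiplied by $c^2/b^2$ converges, uniformly in $Z>0$, to

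$$f(y,Z)=y\Big(\Big(\frac1\kappa+\frac a\alpha\Big)^2-\frac y{\alpha^2}\Big).$$

At $y=1/2$ every $Z$ is admissible, and $f\to1/4$ as $Z\to0$. At $y=2a^2\in(1/2,2)$, the inequality $(s_1+s_2)^2\le2s_1^2+2s_2^2$ gives

$$f\le4a^2/\kappa^2=\theta^2/4\quad\text{for every }Z.$$

Therefore $\limsup SR^*(q_1)/SR^*(q_0)\le\theta$ as $b,\varepsilon\to0$. This proves part (ii). □

## D Proof of Theorem 2

Let $\kappa=2$. Define $\mathcal D$ by (2) from the finite-$P$ expectations of Appendix B.

*Step 1: $\nabla_\alpha\mathcal D\le0$ wherever $d\le1$.* We have $\nabla_\alpha A\ge0$, and $B/A\le(1+B)/(1+A)$ because $B\le A$. Lemma 3(iii) therefore gives

$$\frac{\nabla_\alpha B}{1+B}\le\frac{2\nabla_\alpha A}{1+A}.$$

By (4) and $\beta^2\ge4\alpha$,

$$2\Big(1-\frac\alpha{\delta_j}\Big)\langle L^2\rangle_j\le\frac4{\beta^2}\langle L\rangle_j\le\frac1\alpha\langle L\rangle_j\le\langle L\rangle_j^2.$$

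Hence $\nabla_\alpha\gamma\le0$ as well.

*Step 2: $\nabla_\beta\mathcal D\le0$ wherever $d=1$.* Lemma 2 gives $-W\le\nabla_\beta A\le0$, so Lemma 3(iii) gives $\nabla_\beta B\le-W/2$. Put $s=ZW/(1+B)$, so that $1+A=(1+B)(1+s)$. Then

$$\nabla_\beta\log\frac{1+B}{(1+A)^2}\le\frac1Z\Big(\frac{2s}{1+s}-\frac s2\Big)\le\frac1{2Z}.$$

When $d=1$ we have $\gamma\ge1/\alpha$, that is, $\gamma/(1-\gamma)\ge1/Z$. Lemma 3(i) then gives $\nabla_\beta\log(1-\gamma)\ge1/(2Z)$, which proves the claim.

*Step 3: the path.* Start from $(q_0,Z_0)$ with limiting $d<1$. Follow the curve $\alpha\propto q$ until $d=1$, if this happens before $q_1$. From then on, follow the curve $d=1$, which is a smooth graph because $\partial_Zd<0$.

Since $\nabla_\alpha d\ge0\ge\nabla_\beta d$, the tangent of this second curve is a convex combination of $\nabla_\alpha$ and $\nabla_\beta$. Thus $\mathcal D$ never increases along the path. The path ends at an admissible point with $Z\in[Z_0,\beta_0q_1/q_0]$. Taking a convergent subsequence of these endpoints as $P\to\infty$ gives $\mathcal D^*(q_1)\le\mathcal D(q_0,Z_0)$.

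*Step 4: the counterexample.* Use (9) with $\kappa=100$, $c=2$, $b=8$, and $\varepsilon=1/4$. At $q=1/4$, we have $\mathcal D\to2/3$ as $Z\to0$. At $q=1$, admissibility forces $Z\ge50$, so $\mathcal D\ge(1+8/51)^{-2}>2/3$. □

## E Proofs for Incoherent Factors

### E.1 Proof of Proposition 4

We delete factors one at a time while lowering the penalty. Martingales under deletion appear in Dereziński and Warmuth (2018). Moving the penalty to cancel the drift is the method of characteristics, used for random matrices by von Soosten and Warzel (2019).

Rescale $H$, $v$, and $\bar Z$ by a common constant so that $\zeta(q_0)=1$. In this proof, put

$$G=(H_{J_q}+\zeta(q)I)^{-1},\qquad\delta_k=1/G_{kk},\qquad h=q\,\zeta'(q)=\frac{qP}{\operatorname{tr}(H+\bar ZI)^{-1}}.$$

Then $\|G\|\le1$, $1\le\delta_k\le K$, and $1\le\zeta\le h\le qK$. In particular $q_0\ge1/K$. Constants $C$ below depend only on $K$.

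Use the time variable $\tau=-\log q\le\log K$. Each surviving factor is deleted at rate one, with the effect (5). Between deletions,

$$\dot G=hG^2,\qquad\dot w=hGw,\qquad\dot h=-h.$$

By the *drift* of a process we mean this derivative plus the sum of its possible jumps. All processes are bounded for fixed $P$, so Dynkin's formula applies. We use

$$(a+b)^4\le a^4+4a^3b+8a^2b^2+3b^4.\tag{10}$$

*Step 1: incoherence persists.* With indices in $J_q$, set

$$x_i=G_{ii}-1/h,\qquad X=\sum_ix_i^2+\sum_{i\ne j}G_{ij}^4,\qquad \Delta=\operatorname{diag}(h-\delta_k).$$

Initially $X\le\Phi:=\Phi(H,\bar Z)$. Since $h-\delta_k=h\delta_kx_k$, we have $\|G\Delta G\|_F\le\|\Delta\|_F\le K^2X^{1/2}$.

Deleting $k$ removes the terms of $X$ that involve $k$, which can only lower $X$. Counting only deletions of other indices, the drift of $x_i$ is $(G\Delta G)_{ii}+x_i$. That of $G_{ij}$, for $i\ne j$, is $(G\Delta G)_{ij}+2G_{ij}$. By Cauchy–Schwarz and $|G_{ij}|\le1$, the first-order terms in the drift of $X$ are at most $CX$.

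For the higher-order terms, let $\Omega_{ij}=G_{ij}^2$ for $i\ne j$ and $\Omega_{ii}=0$. This symmetric matrix has row sums at most one, so $\|\Omega\|\le1$. Also $\|\Omega\|_F^2\le X$. By (10), the higher-order terms are at most

$$K^2\|\Omega\|_F^2+8K^2\operatorname{tr}\Omega^3+3K^4\sum_k\Big(\sum_i\Omega_{ik}^2\Big)^2\le CX.$$

Gronwall's inequality gives $EX\le C\Phi$. In particular,

$$E\sum_{j\in J_q}(1-h/\delta_j)^2\le C\Phi.\tag{11}$$

*Step 2: the martingale.* Start $m$ at $w_1$. When $k$ is deleted, let $m$ jump by $-\delta_km_kGe_k$. Between deletions, let $\dot m=\sum_k\delta_km_kGe_k$. Then $m$ is supported on $J_q$ and has zero drift, so it is a martingale in $\tau$.

By (10), the drift of $Y=\sum_im_i^4$ is at most

$$\sum_{i,k}\big(8K^2m_i^2G_{ik}^2m_k^2+3K^4G_{ik}^4m_k^4\big)\le CY,$$

because the symmetric matrix $(G_{ik}^2)$ has row sums at most one. Hence $EY\le C\sum_jw_{1,j}^4$.

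*Step 3: the error.* The process $r=w-m$ starts at zero. It has drift $G\Delta w$ and jumps $-\delta_kr_kGe_k$. Since $\|\Delta\|\le K$, the drift of $\|r\|^2$ is

$$2r'G\Delta(r+m)+\sum_k\delta_k^2r_k^2\|Ge_k\|^2\le C\|r\|^2+\|\Delta m\|^2.$$

Moreover,

$$\|\Delta m\|^2\le\Big(\sum_k\Delta_{kk}^4\Big)^{1/2}Y^{1/2}\le C(XY)^{1/2}.$$

Cauchy–Schwarz, Steps 1 and 2, and Gronwall's inequality complete the proof. □

### E.2 Proof of Theorem 3

Fix $q_0<q_1$ and $Z_0$ with limiting $d(q_0,Z_0)<1$. Apply Proposition 4, conditionally on $\lambda_F$, with $H=\Psi$ and $v=\mu$.

We have $q_0\bar Z-\kappa\le\zeta(q_0)\le\bar Z$. By continuity, we can choose $\bar Z\in[Z_0,(Z_0+\kappa)/q_0]$ with $\zeta(q_0)=Z_0$. Then $K$ is bounded and $\Phi=o(P)$.

The vector $w_1=\Lambda\lambda_F$ is centered Gaussian with covariance of norm $O(1/P)$. Hence $E\sum_jw_{1,j}^4=O(1/P)$, and $E\|w_q-m_q\|^2\to0$.

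By the martingale property, $E[\mu'm_q]$ is constant in $q$ and $E[m_q'\Psi m_q]$ is nonincreasing. Along the curve $Z=\zeta(q)$, therefore, $A$ is constant and $B$ is nonincreasing, up to $o(1)$. On the same curve, Lemma 2 and (11) bound both $|\nabla_hd|$ and $\nabla_h\gamma$ from above by $C(P\Phi)^{1/2}/T=o(1)$.

Pass to a subsequence along which $\zeta(q_1)\to Z_1$. In the limit,

$$A_1=A_0,\qquad B_1\le B_0,\qquad d_1=d_0<1,\qquad\gamma_1\le\gamma_0.$$

So $Z_1$ is admissible, and (2) gives $SR(q_1,Z_1)\ge SR(q_0,Z_0)$ and $\mathcal D(q_1,Z_1)\le\mathcal D(q_0,Z_0)$. Optimizing over $Z_0$ completes the proof. □
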